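# Learning from Aggregate Observations without Knowing the Aggregate Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that train a classifier from answers about sets of instances usually assume that the function producing the answers is known. We ask what can be learned if we know only that this function is *label-blind*, meaning that it ignores the names of the classes. For full-rank class posteriors, we determine the exact ambiguity for every bag size and every number of classes $C\ge3$. The possible symmetry groups form a short list, which includes the reflection groups $H_4$, $E_7$ and $E_8$ when $C=5,8,9$. For $C\ge5$, deterministic aggregate functions fall into two types. Those that reduce to pairwise similarities cannot detect a rotation of the posterior. Every other one determines both itself and the Bayes classifier up to a permutation, provided that some class sometimes has probability at least $0.78$. No anchor points are needed, and the recovery is Lipschitz stable.

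## 1 Introduction

In *learning from aggregate observations* (Zhang et al., 2020), we observe instances $X_{1:K}$ and a response $Y=T(Z_{1:K})$ computed from their hidden labels. The likelihood method of Zhang et al. and the risk estimator of Wei et al. (2023) both take $T$ as given. In practice, we may not know how an annotator breaks ties, or how varied a bag must be before it is called "mixed." However, when the classes have no agreed names, it is natural to assume that the response depends only on which instances share a class. Pairwise similarity (Hsu et al., 2019), the triplet comparison in the experiments of Zhang et al., and the number of distinct classes in a bag (Oner et al., 2020) all have this property.

For known $T$, Zhang et al. introduced *consistency up to an equivalence relation*. They showed that triplet comparison is at best consistent up to a permutation, and that pairwise similarity cannot detect rotations. For the known triplet function, the converse under a rank condition follows from uniqueness of tensor decompositions (Kruskal, 1977; see Allman et al., 2009). That argument uses the particular form of the function.

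For unknown observation mechanisms, the closest results make other assumptions. Nguyen et al. (2023) treat pairwise similarity with an unknown confusion matrix, which need not be label-blind. They require a sufficiently scattered posterior and select a solution of maximum volume. Wang et al. (2023) allow unknown aggregate functions, but their basic unambiguity condition requires pure bags of different classes to give different responses. Every label-blind function violates it. Bortolotti et al. (2025) give a criterion for identifying labels and an unknown function together, assuming that the input determines the label.

We ask which equivalence relations can arise for label-blind aggregation, and how much is lost by not knowing $T$. Our contributions are as follows. First, we classify the symmetry groups of all label-blind aggregate functions, including noisy ones. Second, we find the exact equivalence classes when the function is unknown. For $C\ge4$, not knowing it adds only one scale parameter. Third, we give mild conditions under which the Bayes classifier is recovered, and we prove stability. We know of no earlier result that covers all label-blind functions with stochastic labels, even when the function is known.

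The algebraic tools are classical. Finite rational matrix groups containing the symmetric group were studied by Burnside (1912), and the inclusions $A_4\subset H_4$, $A_7\subset E_7$ and $A_8\subset E_8$ are well known (Douglass et al., 2013). For linear stabilizers of polynomials, see Garibaldi and Guralnick (2015) and Hüttenhain (2016). All proofs are in Appendix A.

## 2 Problem setting

### 2.1 Notation

Let $C\ge3$, let $\Delta\subset\mathbb R^C$ be the probability simplex with vertices $e_i$ and center $u$, and let $V=\{v:\sum_i v_i=0\}$. The *posterior* is the vector $p(x)\in\Delta$ with entries $\Pr(Z=i\mid X=x)$.

A *rule* is a possibly noisy aggregate function, that is, a conditional distribution $T(y\mid z_{1:K})$ on a finite set of responses. It is *deterministic* if its entries are $0$ or $1$. Its multilinear extension is
$$T_y(q_1,\dots,q_K)=\sum_{z}T(y\mid z)\prod_{k=1}^K q_{k,z_k}.$$

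We identify the hyperplane $u+V$ with $V$ by placing the origin at $u$. Thus a linear map $A$ of $V$ acts by $A\cdot q=u+A(q-u)$. Affine maps of the hyperplane are also represented by $C\times C$ matrices whose columns sum to one. For an affine bijection $A$, put
$$(T\circ A)_y(q_{1:K})=T_y(A\cdot q_1,\dots,A\cdot q_K).$$
This is a *signed rule*: its entries sum to one over $y$ but may be negative. The *symmetry group* of $T$ is $G(T)=\{A:T\circ A=T\}$. We write $S_C$ for the group of permutation matrices and $[\,\cdot\,]$ for an indicator.

### 2.2 Assumptions

The following hold throughout for the true pair $(T,p)$.

**Assumption 1 (Sampling).** The pairs $(X_k,Z_k)$ are i.i.d., and given all of them, $Y$ has law $T(\cdot\mid Z_{1:K})$.

The observable conditional probabilities are therefore
$$F_y(x_{1:K})=T_y(p(x_1),\dots,p(x_K)).$$

**Assumption 2 (Label-blindness).** The rule is not constant in $z$, and $T(y\mid\sigma z_1,\dots,\sigma z_K)=T(y\mid z_{1:K})$ for every permutation $\sigma$ of the classes.

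The order of the instances may matter. A mixture of label-blind rules is label-blind, so responses from different annotators may be pooled.

**Assumption 3 (Full rank).** The matrix $\Sigma=\mathbb E[p(X)p(X)^\top]$ is nonsingular.

For example, this holds for a linear softmax model with distinct weight vectors when $X$ has a density. It excludes the constant posterior in the counterexample of Zhang et al. (2020, Appendix A.1).

### 2.3 Pairwise rules

**Definition 4.** A rule is *pairwise* if every $T(y\mid\cdot)$ is a linear combination of products $\prod_{\{k,l\}\in\pi}[z_k=z_l]$, where $\pi$ is a possibly empty set of disjoint pairs of positions. It is *sensitive* if $T_y(e_1,\dots,e_1)\ne T_y(u,\dots,u)$ for some $y$.

A sensitive rule responds differently to pure bags and to uniformly random bags. Every nonconstant deterministic rule is sensitive, since $T_y(u,\dots,u)=1$ forces $T(y\mid\cdot)\equiv1$.

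**Proposition 5 (A test for pairwise rules).** *Let $\tau$ be the cycle $(1\,2\,3)$. For a label-blind rule, the following are equivalent: (a) $T$ is pairwise; (b) $O(V)\subseteq G(T)$; (c) for all $y$ and $z$,*
$$\sum_{k}T(y\mid z_1,\dots,\tau z_k,\dots,z_K)=\sum_{k}T(y\mid z_1,\dots,\tau^{-1}z_k,\dots,z_K).\tag{1}$$

## 3 Proposed method

We estimate the rule together with the posterior. A *candidate* is a pair $(T',p')$ consisting of a label-blind rule and a posterior on at most $C$ classes. Given $N$ bags, we maximize
$$\ell_N(T',p')=\frac1N\sum_{i=1}^N\log T'_{y^{(i)}}\big(p'(x^{(i)}_1),\dots,p'(x^{(i)}_K)\big)$$
over a class of candidates. The rule contributes one response distribution for each set partition of the $K$ positions.

Let $\ell$ be the expectation of $\ell_N$, and define
$$\varepsilon(T',p')^2=\sum_y\|F'_y-F_y\|_{L^2}^2 .$$
Pinsker's inequality gives
$$\varepsilon(T',p')^2\le 2\big(\ell(T,p)-\ell(T',p')\big).\tag{2}$$
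Following Zhang et al., we call a candidate *equivalent* to the truth if it has the same value of $\ell$. This holds exactly when $\varepsilon=0$.

## 4 Consistency with an unknown aggregate function

We first describe the groups that can occur. Let $SL^\pm(V)$ consist of the linear maps with determinant $\pm1$. For $C=3$, let $I_2(3m)$ be the dihedral subgroup of $O(V)$ of order $6m$ containing $S_3$. For $C=4$, use coordinates $\xi_1,\xi_2,\xi_3$ in the basis
$$(1,1,-1,-1),\qquad(1,-1,1,-1),\qquad(1,-1,-1,1),$$
and let $M$ be the group of monomial matrices whose three nonzero entries have product $1$.

Finally, put $\varphi=(1+\sqrt5)/2$. The *exceptional groups* are generated by reflections in the roots $e_i-e_j$ and in all coordinate permutations of the following roots:
$$\begin{aligned}
H_4\ (C=5):&\quad \pm\tfrac1{\sqrt5}(-\varphi^2,-\varphi^{-2},1,1,1),\quad \pm\tfrac1{\sqrt5}(-\varphi,-\varphi,\varphi^{-1},\varphi^{-1},2),\\
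E_7\ (C=8):&\quad \tfrac12(1,1,1,1,-1,-1,-1,-1),\\
E_8\ (C=9):&\quad \pm\tfrac13(2,2,2,-1,-1,-1,-1,-1,-1).
\end{aligned}\tag{3}$$

**Table 1: Symmetry groups of label-blind rules.**

| Classes | Group $L$ | Normalizer $\mathcal N(L)$ | Pairwise |
|---|---|---|---|
| $C\ge3$ | $O(V)$ | $\mathbb R^\times O(V)$ | yes |
| $C\ge3$ | $SL^\pm(V)$ | $GL(V)$ | yes |
| $C\ge4$ | $S_C$ or $\pm S_C$ | $\mathbb R^\times S_C$ | no |
| $C=3$ | $I_2(3m)$, $m\ge1$ | $\mathbb R^\times I_2(6m)$ | no |
| $C=4$ | $M$ or $\pm M$ | $\mathbb R^\times M$ | no |
| $C=5,8,9$ | $H_4,E_7,E_8$, respectively | $\mathbb R^\times L$ | no |

**Theorem 6 (Classification).** *The symmetry group of a nonconstant label-blind signed rule is $L$ or $V\rtimes L$, where $L$ is in Table 1 and $V$ acts by translations. Each of these groups is attained by a label-blind rule with a binary response. For a sensitive rule, the group contains no nonzero translation and is not $SL^\pm(V)$.*

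**Theorem 7 (The equivalence class).** *A candidate is equivalent to the truth if and only if it has $C$ classes and*
$$p'=A\cdot p\ \text{ a.s.},\qquad T'=T\circ A^{-1}$$
*for some $A$ in the affine normalizer $\mathcal N(G(T))$. This normalizer is $\mathcal N(L)$ if $G(T)=L$, and $V\rtimes\mathcal N(L)$ otherwise. Every $A$ in it gives an equivalent candidate, provided that $A\cdot p$ and $T\circ A^{-1}$ are nonnegative.*

If the rule is known, then $A\in G(T)$. In particular, suppose that $T$ is pairwise and $p$ stays away from the boundary of $\Delta$. Then every small rotation of $p$ is equivalent to $p$, even with $T$ known. For other rules, much more is identified.

**Theorem 8 (Non-pairwise rules determine the classifier).** *Let $C\ge5$, let $T$ be sensitive and not pairwise, and let $(T',p')$ be equivalent to the truth.*

*(a) We have $p'=u+\lambda Q(p-u)$ for some $\lambda\neq0$. Here $Q$ is a permutation, except that for $C\in\{5,8,9\}$ it may be another element of the exceptional group.*

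*Suppose also that $\|p(X)\|_2^2>3/5$ with positive probability.*

*(b) If $T$ is deterministic, then*
$$p'=u+\lambda P(p-u)\qquad\text{for some }P\in S_C,\ \lambda\ge1.$$
*Thus $p'$ gives the Bayes classifier up to a permutation. Moreover, $\lambda=1$ if and only if $T'$ is deterministic, and in that case $T'=T$ and $p'=Pp$.*

*(c) If $T'=T$, then $p'=Pp$ for some $P\in S_C$, even when $T$ is noisy.*

*For $C\notin\{5,8,9\}$, the extra condition in (b) and (c) can be weakened to $\Pr(\max_i p_i(X)>2/C)>0$.*

The extra condition holds if a single class has probability at least $0.78$ on a set of positive measure. Anchor conditions, in contrast, ask for probability one for every class.

The parameter $\lambda$ in (b) reflects uniform label noise. The rule $T'$ replaces each label by a uniform one with probability $1-1/\lambda$ and then applies $T$. The data cannot tell whether this noise belongs to the labels or to the annotator.

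**Theorem 9 (Stability).** *If $G(T)$ is finite, there is a constant $\kappa=\kappa(T,p)$ such that every candidate with $C$ classes admits an $A\in\mathcal N(G(T))$ with*
$$\|A^{-1}\cdot p'-p\|_{L^2}+\|T'\circ A-T\|\le\kappa\,\varepsilon(T',p').$$
*Under the hypotheses on $(T,p)$ in Theorem 8(b), we may take $A=\lambda P$ with $\lambda>0$ and $P\in S_C$. The classifier $\arg\max_i(P^{-1}p')_i$ then has excess zero-one risk at most $2\kappa\varepsilon(T',p')$.*

By (2), every bound on the log-likelihood regret of the joint estimator gives a bound on its classification error. In particular, the estimator is consistent up to the stated relation whenever the model contains the truth and $\ell_N\to\ell$ uniformly in probability.

## 5 Realizations

### 5.1 Classification via triplet comparison

Ask whether the first instance is closer to the second than to the third, with class distance $[z\ne z']$. Suppose that ties are answered "yes" with an unknown probability $\theta$. Zhang et al. use $\theta=0$.

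At $z=(1,1,2)$, the two sides of (1) for the answer "yes" are $1+\theta$ and $3\theta$. Hence the rule is not pairwise when $\theta\neq1/2$. It is then sensitive, because a pure bag gives "yes" with probability $\theta$ and a uniform bag with probability $\theta+(1-2\theta)(C-1)/C^2$.

When $\theta=1/2$, the probability of "yes" is
$$\tfrac12+\tfrac12[z_1=z_2]-\tfrac12[z_1=z_3],$$
which is pairwise. For $C\ge5$, these triplets therefore remove the continuous rotational ambiguity exactly when ties are broken unevenly.

### 5.2 Classification via class counts

Many questions ignore the order of the bag. Examples are how many classes it contains, whether one class has a majority, and whether some class appears exactly once.

**Proposition 10 (Unordered questions are not pairwise).** *Let $C\ge4$ and $K\ge3$. A nonconstant deterministic label-blind rule that is invariant under reordering the bag is not pairwise.*

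Under the conditions on $C$ and $p$ in Theorem 8, any such question suffices to learn the classifier. The learner need not be told which question was asked.

### 5.3 The role of the hypotheses

**Three classes.** For $K=3m$, the rule $[\sum_k z_k\equiv0 \bmod 3]$ is label-blind. Its extension is $\frac13+\frac23\operatorname{Re}\prod_k\hat q_k$, where $\hat q=\sum_j e^{2\pi \mathrm ij/3}q_j$. It is not pairwise, yet it is invariant under rotation by $2\pi/K$.

**Four classes.** Answer "yes" if three labels agree, answer "no" if exactly two agree, and toss a fair coin otherwise. With $v_k=q_k-u$, the probability of "yes" is $\frac14+2\sum_i v_{1i}v_{2i}v_{3i}$. Since $\sum_i v_i^3=24\xi_1\xi_2\xi_3$, this rule has the infinite symmetry group $M$.

**Confidence.** For $C=6$ and $K=4$, ask whether the bag contains at most two classes. This rule is symmetric in its positions, so it is determined by the polynomial
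$$T_1(q,q,q,q)=\sum_{a<b}(q_a+q_b)^4-4\sum_a q_a^4 .$$
At $q=u+v$, the linear term vanishes and the cubic term is $(\frac83-\frac83)\sum_a v_a^3=0$. Hence $-I\in G(T)$. If $\max_i p_i\le1/3$ everywhere, then $p$ is equivalent to $2u-p$, which reverses the ranking of the classes. The threshold $2/C$ is therefore sharp for $C=6$. Appendix A.4 shows that $3/5$ is sharp in Theorem 8(c) for $C=5$.

## 6 Conclusions

We determined what label-blind aggregate observations identify about a full-rank posterior, whether or not the rule is known. With at least five classes and a mild confidence condition, an unknown deterministic rule determines the classifier unless it is pairwise.

Three limitations remain. The constant $\kappa$ is not explicit. Candidates with more classes than the truth are not covered. Finally, we realize $M$ and the exceptional groups by noisy rules, and we do not know whether deterministic rules attain them.

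## 7 Broader impact

Keeping an aggregate function secret does not by itself prevent others from learning to predict individual labels. Released aggregates should not be considered private for that reason alone.

# Appendix

## A Proofs

Multilinearity gives a unique expansion
$$T_y(u+v_1,\dots,u+v_K)=\sum_{S\subseteq\{1,\dots,K\}}T_{y,S}\big((v_k)_{k\in S}\big),\tag{4}$$
where each $T_{y,S}$ is a multilinear form on $V$. A linear map preserves $T$ exactly when it preserves every component. If $T$ is nonconstant, some component with $S\ne\emptyset$ is nonzero, so **the only scalars that can lie in $G(T)$ are $\pm1$**. The group $G(T)$ is real algebraic, so it is a Lie group with finitely many connected components.

We use three standard facts.

**(F1)** Under conjugation by $S_C$,
$$\mathfrak{gl}(V)=\mathbb RI\oplus\mathfrak{so}(V)\oplus\mathfrak d\oplus\mathfrak m.$$
The nonzero summands are irreducible and pairwise non-isomorphic. Here $\mathfrak d\cong V$, $\dim\mathfrak m=C(C-3)/2$, and $\mathfrak d\oplus\mathfrak m$ is the space of traceless symmetric maps (Fulton and Harris, 1991, Lecture 4). That space is irreducible under $\mathfrak{so}(V)$ and is not isomorphic to $V$ as an $\mathfrak{so}(V)$-module.

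**(F2)** The $O(V)$-invariant multilinear forms are spanned by products of inner products over perfect matchings of their arguments (Weyl, 1939).

**(F3)** The irreducible finite real reflection groups of rank $n\ge3$ have types $A_n,B_n,D_n,E_6,E_7,E_8,F_4,H_3,H_4$. A finite reflection group is transitive on its chambers, and each closed chamber meets every orbit exactly once. The stabilizer of a vector is generated by the reflections that fix it (Humphreys, 1990, Chapters 1–2). The groups $H_4,E_7,E_8$ contain reflection subgroups of types $A_4,A_7,A_8$, respectively (Douglass et al., 2013).

### A.1 Proof of Proposition 5

Since $\langle q_k-u,q_l-u\rangle=\langle q_k,q_l\rangle-1/C$, conditions (a) and (b) are equivalent by (4) and (F2).

Let $J=P_\tau-P_\tau^{-1}$, a nonzero element of $\mathfrak{so}(V)$. Equation (1) says that the generator of the linear flow $T\mapsto T\circ e^{tJ}$ annihilates $T$. Equivalently, $J$ belongs to the Lie algebra of $G(T)$. Thus (b) implies (c).

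Conversely, the $S_C$-conjugates of $J$ span $\mathfrak{so}(V)$ by (F1). Hence (c) gives $SO(V)\subseteq G(T)$. Adding a transposition gives $O(V)$. ∎

### A.2 Proof of Theorem 6

Every finite group $S_C\subseteq L\subset GL(V)$ is orthogonal. Indeed, it preserves an inner product, and the $S_C$-invariant inner product is unique up to scale.

**Lemma 11.** *Let $C\ge4$, let $L$ be such a group, and let $R$ be generated by its reflections. Then $R$ is $S_C$, $\pm S_4$, or an exceptional group. In the exceptional cases, the roots of squared length $2$ are exactly the vectors $e_i-e_j$ and the permutations of (3). The normalizer of $R$ in $O(V)$ is $\pm R$, which equals $R$ unless $R=S_C$.*

*Proof.* Transpositions are reflections, so $R$ contains $S_C$ and is irreducible of rank $n=C-1$. We go through (F3).

- In type $A_n$, comparing orders gives $R=S_C$.
- For $n\ge4$, the groups $B_n$ and $D_n$ map to $S_n$ with kernel a $2$-group. Since $S_{n+1}$ has no nontrivial normal $2$-subgroup, it would embed in $S_n$, which is impossible.
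- The group $B_3$ has order $48$ and contains $-I$, so it equals $\pm S_4$.
- The group $H_3$ has no element of order $4$. Also $5\nmid|F_4|=1152$ and $7\nmid|E_6|=51840$. These three types are excluded.

This leaves $H_4,E_7,E_8$. Let $r$ be a root of squared length $2$ that is not of the form $e_i-e_j$. Each difference $r_i-r_j$ is an inner product of nonparallel roots, and
$$\sum_{i<j}(r_i-r_j)^2=2C.$$

In $E_7$ and $E_8$, these inner products are $0,\pm1$. Thus $r$ takes two values at distance one, with multiplicities $a$ and $C-a$ satisfying $a(C-a)=2C$. This gives (3).

In $H_4$, the nonzero distances between coordinates lie in $\{\varphi^{-1},1,\varphi\}$. The only relation of the form $s+s'=s''$ in this set is $\varphi^{-1}+1=\varphi$, so $r$ takes at most three values. Two values would require a squared distance of $5/2$ or $5/3$, which is impossible. Up to sign and shift, the values are therefore $0,1,\varphi$, with multiplicities $a,b,c$ satisfying
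$$ab+ac(1+\varphi)+bc(2-\varphi)=10.$$
Irrationality forces $a=b$, so $(a,b,c)$ is $(1,1,3)$ or $(2,2,1)$. Centering gives (3).

Including the vectors $e_i-e_j$, the lists have $120$, $126$ and $240$ elements. These are the numbers of roots of $H_4,E_7,E_8$, so all of them occur.

Finally, an orthogonal map normalizing $R$ permutes its chambers. After multiplication by an element of $R$, it fixes a chamber and permutes the unit simple roots by a diagram automorphism. The diagram $A_n$ has two automorphisms, while $B_3,H_4,E_7,E_8$ have only one. Since $-I$ normalizes $R$ and $-I\notin S_C$, the last assertion follows. ∎

Now let $G=G(T)$. Let $\mathfrak g\subseteq\mathfrak{gl}(V)\ltimes V$ be its Lie algebra, and let $\mathfrak l$ be the projection of $\mathfrak g$ to $\mathfrak{gl}(V)$.

**Step 1: the possibilities for $\mathfrak l$.** If $(I,b)\in\mathfrak g$, averaging over $S_C$ gives $(I,0)\in\mathfrak g$. Then $G$ contains all positive scalars, which is impossible. By (F1), $\mathfrak l$ is therefore a sum of some of $\mathfrak{so}(V),\mathfrak d,\mathfrak m$.

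Commuting traceless symmetric maps are simultaneously diagonalizable, so they span at most $C-2$ dimensions. Hence $\mathfrak d$ is not commutative, and neither is $\mathfrak m$ when $C\ge5$. If $\mathfrak l$ contains one of these noncommutative spaces, it contains a nonzero skew map and hence all of $\mathfrak{so}(V)$. If it contains $\mathfrak{so}(V)$ and a nonzero traceless symmetric map, it is $\mathfrak{sl}(V)$. Thus
$$\mathfrak l\in\{0,\ \mathfrak{so}(V),\ \mathfrak{sl}(V)\},\qquad\text{or}\qquad C=4\text{ and }\mathfrak l=\mathfrak m.$$

**Step 2: translations.** If translation by $b$ preserves $T$, so do its integer multiples. Invariance is a polynomial condition, so all its real multiples do too. The translations in $G$ thus form an $S_C$-invariant subspace, which is $0$ or $V$. In the second case, $G=V\rtimes L$, where $L$ is the stabilizer of the origin.

In the first case, $\mathfrak g=\{(B,b(B)):B\in\mathfrak l\}$ for an $S_C$-equivariant linear map $b:\mathfrak l\to V$. By (F1), $b$ vanishes on whichever of $\mathfrak{so}(V)$ and $\mathfrak m$ lie in $\mathfrak l$. If $\mathfrak l=\mathfrak{sl}(V)$, taking brackets with $(\mathfrak{so}(V),0)$ shows that $b$ is also $\mathfrak{so}(V)$-equivariant, so it vanishes on $\mathfrak d\oplus\mathfrak m$. Hence $b=0$ in all cases.

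If $\mathfrak l\ne0$, the fixed points of the identity component of $G$ form a proper $S_C$-invariant subspace, which is $\{0\}$. This component is normal, so $G$ fixes the origin. If $\mathfrak l=0$, then $G$ is finite and fixes the barycenter of an orbit. That point is fixed by $S_C$, so it is the origin.

Thus $G=L$ or $G=V\rtimes L$, where $L$ is a linear algebraic group with Lie algebra $\mathfrak l$.

**Step 3: the group $L$.**

- If $\mathfrak l=0$, then $L$ is finite. For $C=3$, it is a dihedral group containing $S_3$. For $C\ge4$, Lemma 11 gives $R\subseteq L\subseteq\pm R$.
- If $\mathfrak l=\mathfrak{so}(V)$, then $L$ contains $O(V)$ and normalizes $SO(V)$, so $L\subseteq\mathbb R^\times O(V)$. The restriction on scalars gives $L=O(V)$.
- If $\mathfrak l=\mathfrak{sl}(V)$, then $L\supseteq SL^\pm(V)$, and the restriction on scalars gives equality.
- Let $C=4$ and $\mathfrak l=\mathfrak m$. In the coordinates $\xi$, the group $S_4$ consists of the signed permutation matrices in $M$. The traceless diagonal matrices form a two-dimensional invariant space, which must be $\mathfrak m$. Hence $L\supseteq\exp(\mathfrak m)S_4=M$. Since $L$ normalizes $\mathfrak m$, it consists of monomial matrices, so $L\subseteq\mathbb R^\times M$. Therefore $L=M$ or $\pm M$.

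**Step 4: sensitive rules.** Under $V$ or $SL^\pm(V)$, the orbit of $e_1$ has $u$ in its closure. Invariance would then imply $T_y(e_1,\dots,e_1)=T_y(u,\dots,u)$ for every $y$.

**Step 5: realization.** Each $L$ in Table 1 is the common linear stabilizer of finitely many nonzero multilinear forms $\Phi_j$, each of degree at least two.

For $O(V)$, take the inner product. For $SL^\pm(V)$, take $\det\otimes\det$. For $M$ and $\pm M$, polarize $\xi_1\xi_2\xi_3$ and its square, respectively. For finite $L$, polarize homogeneous generators of its ring of invariants. Invariants separate orbits, so a map $g$ preserving them satisfies $V=\bigcup_{h\in L}\ker(g-h)$, which forces $g\in L$.

Assign disjoint blocks $B_j$ of positions to these forms, and set
$$T_1=\tfrac12+\eta\sum_j\Phi_j\big((q_k-u)_{k\in B_j}\big),\qquad T_0=1-T_1.$$
For small $\eta>0$, this is a label-blind rule whose linear symmetries are exactly $L$. Translation by $b$ creates the component $\eta\Phi_j(b,\cdot,\dots,\cdot)$ in (4), which is nonzero for some $b$. By Step 2, $G(T)=L$. Replacing each argument of each $\Phi_j$ by the difference of two new positions gives a rule with group $V\rtimes L$. ∎

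### A.3 Proof of Theorem 7

The next lemma also serves for Theorem 9. Constants in $O(\cdot)$ depend only on $(T,p)$.

**Lemma 12.** *If $\varepsilon=\varepsilon(T',p')$ is sufficiently small, then the candidate has $C$ classes and*
$$\|p'-A\cdot p\|_{L^2}=O(\varepsilon),\qquad T'\circ A=T+O(\varepsilon)$$
*for some $A$ in a fixed compact set of affine bijections.*

*Proof.* A *fiber* of $T$ is a vector in $\mathbb R^C$ obtained by fixing the response and all labels but one. The span of the fibers is $S_C$-invariant. It contains $\mathbf 1$, by summing over responses, and it contains a nonconstant vector. Hence it is $\mathbb R^C$. Choose a basis consisting of $\mathbf 1$ and $C-1$ fibers.

Put $h_i=(\Sigma^{-1}p)_i$, so that $\mathbb E[p\,h_i]=e_i$. The vectors $b_i=\mathbb E[p'h_i]$ are bounded uniformly over candidates. Consider the fiber $a$ with response $y$, free position $k$ and other labels $z_l$. Multiply $F_y-F'_y$ by $\prod_{l\ne k}h_{z_l}(X_l)$ and integrate over those positions. Cauchy–Schwarz gives
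$$\|a^\top p-a'^\top p'\|_{L^2}=O(\varepsilon),\qquad a'_i=T'_y(b_{z_1},\dots,e_i,\dots,b_{z_K}).$$
Also $\mathbf 1^\top p=\mathbf 1^\top p'$. Solving in the chosen basis yields $p=Bp'+O(\varepsilon)$ in $L^2$, where $B$ is bounded and its columns sum to one. Hence
$$\Sigma=B\,\mathbb E[p'p'^\top]B^\top+O(\varepsilon).$$
The middle matrix has operator norm at most one. For small $\varepsilon$, the smallest eigenvalue of $BB^\top$ is therefore bounded away from zero. Thus the candidate has $C$ classes and $A=B^{-1}$ is bounded.

It follows that $p'=A\cdot p+O(\varepsilon)$ and $b_i=A\cdot e_i+O(\varepsilon)$. Integrating over all $K$ positions now gives
$$T(y\mid z)=T'_y(b_{z_1},\dots,b_{z_K})+O(\varepsilon)=(T'\circ A)(y\mid z)+O(\varepsilon).\qquad∎$$

For fixed $C$, no two distinct groups in Theorem 6 are affinely conjugate. They are distinguished by their translations, the dimension of $L$, and its number of components. Since $G(T\circ A^{-1})=AG(T)A^{-1}$, it follows that
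$$T\circ A^{-1}\text{ is label-blind}\iff A\in\mathcal N(G(T)).\tag{5}$$
Lemma 12 with $\varepsilon=0$, together with (5), gives the necessary condition. Conversely, $(T\circ A^{-1},A\cdot p)$ always has the same functions $F_y$ as $(T,p)$.

It remains to compute the normalizers. The origin is the only fixed point of $L$, so an affine map normalizing $L$ is linear. An affine map normalizes $V\rtimes L$ exactly when its linear part normalizes $L$.

If $L\subseteq O(V)$, uniqueness of the invariant inner product shows that a normalizing map is a scalar times an orthogonal map. For finite $L$ and $C\ge4$, this orthogonal map normalizes $R$, and Lemma 11 applies. For $C=3$, it permutes $3m$ equally spaced mirror lines, so it lies in $I_2(6m)$. A map normalizing $M$ or $\pm M$ normalizes $\mathfrak m$ and is monomial. Conversely, each group in the third column of Table 1 normalizes the corresponding $L$. ∎

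### A.4 Proof of Theorem 8

By Proposition 5 and Theorem 6, $G(T)$ is $S_C$, $\pm S_C$, or exceptional. Theorem 7 gives (a). For the remaining parts, write $A=\lambda Q$ with $\lambda>0$ and $Q\in\pm R$, where $R$ is $S_C$ or exceptional.

**The scale is at least one.** In (c), $A\in G(T)$, so $\lambda=1$. For (b), take independent uniform labels. The vectors $e_{Z_k}-u$ have mean zero and covariance $I/C$ on $V$. By (4),
$$\psi(s):=\mathbb E\sum_y (T'\circ sQ)(y\mid Z)^2=\sum_{y,S}(s^2/C)^{|S|}\,\|T'_{y,S}\|_F^2 .$$
This function is strictly increasing for $s>0$. We have $\psi(\lambda)=1$ because $T$ is deterministic. We also have $\psi(1)\le1$, with equality exactly when $T'$ is deterministic. Thus $\lambda\ge1$, with equality exactly in that case.

**The case $R=S_C$.** If $-Q$ were a permutation, then $p'$ would have a coordinate equal to
$$\frac1C-\lambda\Big(\max_i p_i-\frac1C\Big)\le\frac2C-\max_i p_i.$$
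Since $\max_i p_i\ge\|p\|_2^2$, either confidence condition makes this negative with positive probability. Hence $Q\in S_C$.

**The exceptional cases.** Here $Q\in R$. The list (3) shows two properties of the roots:

1. Within a root, coordinates of opposite signs have absolute ratio at most $\varphi^2$.
2. Only the roots $e_a-e_b$ have a zero coordinate.

Put $t=\varphi^2/(1+\varphi^2)$, so that $t^2+(1-t)^2=3/5$. Let $q\in\Delta$ satisfy $\|q\|_2^2>3/5$. Then some $q_i>t$, since otherwise $q$ would be majorized by $(t,1-t,0,\dots,0)$. For every root $r$ with $r_i>0$, property 1 gives
$$\langle r,q-u\rangle=\langle r,q\rangle\ge r_i\big(q_i-\varphi^2(1-q_i)\big)>0.$$
Applying this to negatives of roots shows that $\langle r,q-u\rangle\ge0$ implies $r_i\ge0$. Hence every closed chamber containing $q-u$ also contains $e_i-u$.

Choose $x$ with $\|p(x)\|_2^2>3/5$ and $p'(x)=A\cdot p(x)$. Then
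$$\|p'(x)\|_2^2=\frac1C+\lambda^2\|p(x)-u\|_2^2>\frac35.$$
Let $D$ be a closed chamber containing $p(x)-u$. Then $QD$ contains $p'(x)-u$. Thus $D$ contains both $e_i-u$ and $Q^{-1}(e_j-u)$ for some $i,j$. These vectors lie in one $R$-orbit, so they are equal by (F3).

After multiplication by a permutation, $Q$ therefore fixes $e_i-u$. By (F3) and property 2, the stabilizer of this vector is generated by transpositions. Hence $Q\in S_C$.

In all cases, if $\lambda=1$, then $T'=T\circ Q^{-1}=T$. ∎

**Sharpness of $3/5$ in (c).** Take a rule with group $H_4$ from Step 5 of Appendix A.2. Rescaling its quadratic invariant if necessary makes it sensitive. The mirror of the first root in (3) contains $u$ and the point $(1-t,0,t,0,0)$, whose squared norm is $3/5$. Choose a point of the mirror near the latter and in the interior of $\Delta$. Let $p(X)$ be uniform on a small ball in $\Delta$ around it. The reflection preserves the ball and gives an equivalent posterior that is not a permutation of $p$. The squared norm of $p(X)$ can be made arbitrarily close to $3/5$.

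### A.5 Proof of Theorem 9

If $\varepsilon$ is bounded below, take $A=I$ and enlarge $\kappa$. Otherwise, take $A$ from Lemma 12. Since $T'$ is label-blind, every $P\in S_C$ satisfies
$$T\circ(A^{-1}PA)=T'\circ(PA)+O(\varepsilon)=T+O(\varepsilon).$$

The smooth map $g\mapsto T\circ g-T$ on the affine group has the finite zero set $G(T)$. The kernel of its differential at the identity is the Lie algebra of $G(T)$, which is zero. By group translation, the differential is injective at every zero. On any compact set, we therefore have
$$\operatorname{dist}(g,G(T))=O(\|T\circ g-T\|).$$
Consequently $A^{-1}PA=\rho(P)+O(\varepsilon)$ for some $\rho(P)\in G(T)$. The elements $\rho(PP')$ and $\rho(P)\rho(P')$ differ by $O(\varepsilon)$ and lie in a finite set. For small $\varepsilon$ they are equal, so $\rho$ is a homomorphism.

We now use the standard averaging construction of an intertwiner:
$$A_0=\frac1{C!}\sum_{P\in S_C}P^{-1}A\rho(P)=A+O(\varepsilon).$$
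For small $\varepsilon$, this is an affine bijection in a fixed compact set, and $A_0\rho(P)=PA_0$. Thus $T\circ A_0^{-1}$ is label-blind, and (5) gives $A_0\in\mathcal N(G(T))$. The estimates of Lemma 12 also hold for $A_0$, which proves the bound.

Under the hypotheses of Theorem 8(b), write $A_0=\lambda Q$ with $\lambda>0$ and $Q$ in the finite set $\pm R$. Suppose that $Q\notin S_C$ along a sequence of candidates with $\varepsilon\to0$. Pass to a subsequence on which $Q$ is constant and $\lambda$ and $T'$ converge. The posteriors then converge in $L^2$. The limit is an equivalent candidate whose affine map, unique by Assumption 3, is not a positive multiple of a permutation. This contradicts Theorem 8(b).

Finally, $P^{-1}p'$ and $A_0^{-1}\cdot p'$ have the same maximizing coordinates. The excess risk is therefore at most $2\,\mathbb E\|A_0^{-1}\cdot p'-p\|_\infty\le2\kappa\varepsilon$. ∎

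### A.6 Proof of Proposition 10

Suppose that the rule is pairwise, and fix $y$. Then $T(y\mid z)=f(n)\in\{0,1\}$ is a symmetric function of the class counts $n$. We show that $f$ is constant.

Fix all counts except three, whose total is $m$, and call the resulting set of count vectors a *triangle*. By symmetry, take these to be the first three classes. Equation (1) becomes
$$\sum_{i\in\mathbb Z/3}n_i\big(f(n-e_i+e_{i+1})-f(n-e_i+e_{i-1})\big)=0.\tag{6}$$

Suppose that $f$ is not constant on the triangle. Replacing $f$ by $1-f$ if necessary, assume $f(m,0,0)=0$. Call $\{n_1=m-j\}$ row $j$, and let $j\ge1$ be the first row containing a value $1$. Equation (6) on row $j-1$ shows that adjacent values on row $j$ agree, so $f=1$ on all of row $j$.

At $(m-j,a,b)$ with $a+b=j$, equation (6) now reads
$$(m-j)\alpha+a-b=0\qquad\text{for some }\alpha\in\{0,\pm1\}.$$
Taking $(a,b)=(j,0)$ gives $m=2j$. Taking $(a,b)=(j-1,1)$ then shows that $j$ divides $2$. Thus $f$ is constant on every triangle with $m\notin\{2,4\}$. If it is not constant on a triangle with $m=4$, then $f(3,1,0)\ne f(2,1,1)$ there.

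Let $K\ne4$, and take a count vector with at least two nonzero entries. Its three largest entries have total at least $3$. If that total is not $4$, merge them into one class, which does not change $f$. If the total is $4$, then $K\ge5$ and the sorted counts begin with $(2,1,1,1)$, so merge the three ones instead. Repeating this reduces every count vector to that of a pure bag. Hence $f$ is constant.

Let $K=4$. Since $C\ge4$, a triangle with $m=3$ gives
$$f(1,1,1,1)=f(2,1,0,1)=f(3,0,0,1).$$
By symmetry, $f(2,1,1,0)=f(3,1,0,0)$, so $f$ is also constant on the triangle with $m=4$. These two triangles cover every count vector up to permutation. Hence $f$ is constant. ∎
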